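\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\T}{\mathbf{T}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}

\title{Lotteries, Common Friends and Dominant Strategies\\ in Friend-Based Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner ranks individuals who can only compare themselves and their friends. Bloch and Olckers characterize the networks admitting an ex post incentive compatible and efficient mechanism: any two friends must share a friend. We show that the same condition characterizes efficient ranking in dominant strategies when the planner may use lotteries and individuals maximize expected rank. Lotteries are used only after inconsistent reports. If all pairs at distance at most two share two friends, lotteries make truth-telling dominant for every attitude to risk. If they share eight, a deterministic mechanism suffices.
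\end{abstract}

%=============================================================
\section{Introduction}

Villagers know which of their neighbors are poorest, and employees know which of their teammates contribute most. An aid agency or a manager who needs a ranking can try to assemble it from this local knowledge. The difficulty is that those who supply the comparisons are also those being ranked.

\citet{BO} study this problem on a fixed social network. Each individual can order himself and his friends, and the planner's only instrument is the ranking that she announces. A mechanism is efficient if, under truthful reports, it respects every comparison that can be deduced from them. Their main theorem states that an efficient and ex post incentive compatible mechanism exists exactly when every link is \emph{supported}, meaning that its two ends have a common friend. Ex post incentive compatibility gives an individual a reason to be honest as long as everybody else is honest and makes no mistake. One would prefer a guarantee that holds whatever the others say. Bloch and Olckers set this goal aside after showing that no deterministic mechanism attains it on a triangle.

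This paper shows that dominant strategies are within reach. Our main result (Theorem \ref{th:main}) requires nothing more of the network. If the planner may use lotteries and individuals maximize their expected rank, an efficient strategy-proof mechanism exists if and only if every link is supported. The mechanism does not randomize when the reports are consistent. Moreover, an individual who lies alone keeps his rank with probability one, so that ex post incentive compatibility is retained for every attitude to risk.

The same theorem strengthens the characterization within the original deterministic model. On a supported network there is an efficient deterministic mechanism under which a lone liar cannot even change the \emph{set} of individuals ranked above him. This mechanism is the foundation for the lottery. It rests on a particular rule for ordering individuals whom the community cannot compare. The rule also closes a gap in the sufficiency proof given in the arXiv version of \citet{BO}.

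We then ask how many common friends are needed to drop the two assumptions. If every pair at distance at most two has two common friends, there is an efficient mechanism in which the whole distribution of an individual's rank is independent of his report (Theorem \ref{th:two}). Truth-telling is then dominant for every attitude to risk, and the number two cannot be replaced by one. If every linked pair has six common friends and every pair at distance two has eight, there is a \emph{deterministic} efficient strategy-proof mechanism (Theorem \ref{th:det}).

Finally, we look at networks with unsupported links. If the planner is willing to rank one designated individual last, she can rank all the others efficiently with an ex post incentive compatible mechanism, on any connected network.

\subsection{Literature Review}

Our starting point is Theorem 4 of \citet{BO}, which contains their Theorem 1 as a special case.\footnote{Numbered references to their results, and our comments on their proofs, concern the arXiv version.} We use their model and their argument for necessity. We also borrow from them the ideas of settling links by majority and of leaving an unlinked pair to a common friend who lies above both members or below both.

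Strategy-proofness is called impartiality in the literature on peer mechanisms, which goes back to \citet{DMT}, \citet{AFPT} and \citet{HM} and is surveyed by \citet{OW}. The closest positive result that we know is due to \citet{CFK}. For $n\geq5$ individuals they construct a deterministic impartial rule that returns any ranking submitted unanimously, and they report a computer proof that no such rule exists for $n=4$. Their rule reads the complete rankings of three individuals, so it applies to networks in which three individuals are linked to everybody. Our mechanisms need no such individual and allow the community's information to be incomplete. On complete networks, Theorem \ref{th:det} requires $n\geq8$ and does not improve on their result, while Theorem \ref{th:two} shows that lotteries resolve the case $n=4$.

\citet{KKKKP} use lotteries to approximate a given ranking rule impartially, whereas we require exact efficiency at consistent reports. \citet{XZSZS} obtain strategy-proofness by choosing the review assignment so that two groups rank each other, whereas our network is given. \citet{ABG} study the requirement that an individual cannot affect his comparison with anyone else and derive impossibility results. We obtain this property against unilateral deviations from consistent reports. The formula behind Theorem \ref{th:two} adapts the device by which \citet{DMT} divide a dollar among four or more claimants, each serving in turn as residual claimant.

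Two recent papers study the allocation of a single good on a network with externalities. \citet{BDD} consider dominant strategies when individuals have friends and enemies, and \citet{Mak} characterizes the networks that permit robust implementation. In both, the planner may withhold the good. Here she must fill every rank.

%=============================================================
\section{Model}

\subsection{Individuals and information}

The individuals $N=\{1,\dots,n\}$, $n\geq2$, are the nodes of a connected undirected network $g$, which the planner knows. Linked individuals are friends. The individuals have distinct characteristics $\theta_1,\dots,\theta_n$. The type of $i$ is the ordering of himself and his friends by their characteristics.

An unlinked pair with a common friend is an \emph{indirect pair}. Links and indirect pairs are the \emph{observed pairs}. The \emph{observers} of a pair are those whose type includes its comparison: the common friends, together with the two members if they are linked.

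A \emph{profile} $\T=(T^1,\dots,T^n)$ lists an arbitrary reported type for each individual. It is \emph{consistent} if all the reports are generated by one realization of the characteristics. We reserve the letters $\X$ and $\Y$ for consistent profiles. Two profiles \emph{agree outside} $S$ if every individual not in $S$ makes the same report in both. If two consistent profiles agree outside $S$ but order an observed pair differently, then all observers of that pair belong to $S$.

We write $\succ_{\X}$ for the transitive closure of the comparisons in $\X$. This order may be partial. The network is \emph{completely informative} if the order is always complete, which is the case exactly when every pair is observed \citep[Lemma 1]{BO}.

\subsection{Planner and incentives}

A \emph{ranking} is a bijection $\rho:N\to\{1,\dots,n\}$, where $n$ is the best rank. Let $A_k(\rho)=\{m:\rho_m>\rho_k\}$ be the set of individuals above $k$. A \emph{mechanism} assigns a lottery over rankings to each profile. It is \emph{deterministic} if all these lotteries are degenerate. We use the following properties.

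\medskip
\noindent\emph{Efficiency.} At every consistent profile $\X$, with probability one, $\rho_i>\rho_j$ whenever $i\succ_{\X}j$.

\medskip
\noindent\emph{Ex post incentive compatibility.} For every consistent $\X$, individual $k$ and report $\hat T^k$, the rank of $k$ at $\X$ weakly first-order stochastically dominates his rank at $(\hat T^k,X^{-k})$.

\medskip
\noindent\emph{Strategy-proofness.} For every profile $\T$, consistent or not, and every $k$ and $\hat T^k$, the rank of $k$ at $\T$ weakly first-order stochastically dominates his rank at $(\hat T^k,T^{-k})$.

\medskip
\noindent\emph{Strategy-proofness in expected rank.} For every $\T$, $k$ and $\hat T^k$, the expected rank of $k$ at $\T$ is at least his expected rank at $(\hat T^k,T^{-k})$.

\medskip
For deterministic mechanisms the first three properties are those of \citet{BO}, and the fourth coincides with the third. As usual, calling truth-telling dominant means that no other report ever does better.

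%=============================================================
\section{Supported networks}

\begin{theorem}\label{th:main}
The following statements about a connected network are equivalent.
\begin{enumerate}
\item[(i)] Every link is supported.
\item[(ii)] There is an efficient deterministic mechanism $\pi$ such that
\[A_k(\pi(\hat T^k,X^{-k}))=A_k(\pi(\X))\]
for every consistent $\X$, individual $k$ and report $\hat T^k$.
\item[(iii)] There is an efficient mechanism that is strategy-proof in expected rank.
\end{enumerate}
When they hold, the mechanism in (iii) can be chosen so that $k$ receives rank $\pi_k(\X)$ with probability one at every profile $(\hat T^k,X^{-k})$ with $\X$ consistent. It is then ex post incentive compatible, and it randomizes only at inconsistent profiles.
\end{theorem}

Statement (ii) implies ex post incentive compatibility, so Theorem \ref{th:main} contains the existence result of \citet{BO}. It also covers individuals who care about overtaking particular rivals. Statement (iii) removes every assumption on the reports of others. We describe the two mechanisms in turn. All proofs are in the Appendix.

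\subsection{Completing the ranking}

When $\succ_{\X}$ is partial, the planner must order individuals who cannot be compared, and she must do so without rewarding lies. The sufficiency proof of Theorem 4 in \citet{BO} takes the order of two incomparable individuals to be independent of the profile. This cannot always be arranged.

\begin{example}\label{ex:ring}
Place $v_0,\dots,v_6$ on a cycle, with indices modulo $7$, and support each link of the cycle by a separate additional individual. Suppose that an efficient deterministic mechanism fixes a winner for each pair, to be ranked higher whenever the pair is incomparable. If $v_s$, $v_{s+3}$ and $v_{s+4}$ have the three lowest characteristics, then $v_s$ is incomparable to the other two. These two are linked and may come in either order. Transitivity therefore requires $v_s$ to win against both or lose against both. Winners and losers must then alternate along the cycle $v_0,v_3,v_6,v_2,v_5,v_1,v_4$, which is impossible because its length is odd.
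\end{example}

We therefore let the completion depend on the reports. Orient every link, reading an arc $i\to j$ as ``$j$ is higher than $i$''. Given this orientation, call an indirect pair $\{i,j\}$ \emph{free} if no common friend $k$ satisfies $i\to k\to j$ or $j\to k\to i$. A \emph{comparison graph} $H$ consists of an orientation of the links together with one arc for each free pair. It may contain directed cycles.

A \emph{route} in $H$ is a sequence $(v_0,\dots,v_t)$ of distinct individuals, $t\geq0$, with an arc from each to the next. To order routes, give each individual $v$ a fixed list of the others: \emph{first his friends} in order of index, then the rest in order of index. Encode a sequence by the index of $v_0$, followed by the position of $v_s$ in the list of $v_{s-1}$ for $s=1,\dots,t$, followed by the symbol $\infty$. One route \emph{precedes} another if its code is lexicographically smaller. This linear order does not depend on $H$, and it has two properties that we will use:
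\begin{itemize}
\item a route precedes each of its proper initial segments;
\item if two routes coincide up to $v$, after which the first moves to a friend of $v$ and the second to a non-friend, then the first precedes the second.
\end{itemize}
Every individual $k$ is the end of at least one route, namely $(k)$. Associate with each individual the first route that ends at him. Let $R(H)$ be the ranking in which those with earlier routes are ranked higher.\footnote{This is the finishing order of a depth-first search, the standard tool for topological sorting. What matters for incentives is that the search tries friends first. The proofs use only the definition by routes.}

\begin{lemma}\label{le:routes}
Let $H$ be an acyclic comparison graph.
\begin{enumerate}
\item[(a)] If $i\to j$ in $H$, then $j$ is above $i$ in $R(H)$.
\item[(b)] Let $H'$ be a comparison graph, possibly cyclic, that orients the links as $H$ does and differs from $H$ only on free pairs of friends of $k$. Then $A_k(R(H'))=A_k(R(H))$.
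\end{enumerate}
\end{lemma}

To see why (b) holds, note that a free pair of friends of $k$ lies entirely above $k$ or entirely below him. An arc of the first kind only leads to individuals who are above $k$ in any case. An arc of the second kind comes too late to matter, because a route that is about to use it could move to $k$ instead, and friends have priority.

For a consistent $\X$, let $H(\X)$ orient links and free pairs as $\X$ does, and set $\pi(\X)=R(H(\X))$. An indirect pair that is not free is joined by a directed path of two links, so by Lemma \ref{le:routes}(a) the ranking $\pi(\X)$ extends $\succ_{\X}$. This definition makes sense on every network.

On a supported network we extend it to all profiles. Orient each link by the majority of its two ends and their lowest-indexed common friend. Orient each free pair as its lowest-indexed common friend reports. Call the result $H(\T)$. The mechanism in statement (ii) is $\pi(\T)=R(H(\T))$.

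\subsection{From ex post incentives to dominant strategies}

Because Lemma \ref{le:routes} allows $H'$ to be cyclic, it can be applied to two individuals at once.

\begin{lemma}\label{le:hybrid}
Let $k\neq m$. Suppose that the consistent profiles $\X$ and $\Y$ order every link in the same way, and that every indirect pair that they order differently has $k$ or $m$ as a common friend. Then there is a ranking $\sigma$ with $A_k(\sigma)=A_k(\pi(\X))$ and $A_m(\sigma)=A_m(\pi(\Y))$.
\end{lemma}

It follows that, on a supported network, the order of $k$ and $m$ in $\pi(\X)$ can be computed without the report of either. The planner can thus hold a match between any two individuals and let the rest of the community decide it. She gives each individual a score equal to one plus the number of matches that he wins. No one can affect his own score. At a consistent profile the scores are the ranks $\pi(\X)$. At other profiles the scores need not form a ranking, but they are always the expected ranks of some lottery.

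For example, take a triangle with $\theta_3>\theta_2>\theta_1$, and let individual 2 falsely report that 1 is higher than 3. Each individual now wins one match and has score 2. The planner leaves individual 2 in the middle and tosses a fair coin to order the other two.

%=============================================================
\section{Networks with more common friends}

\subsection{Arbitrary attitudes to risk}

The restriction to expected rank in Theorem \ref{th:main}(iii) cannot simply be deleted.

\begin{proposition}\label{pr:triangle}
Let $g$ be a triangle whose members maximize the expectation of the same strictly increasing utility $u$ of their rank. If truth-telling is dominant in some efficient mechanism, then $u(2)=\frac12(u(1)+u(3))$. In particular, no efficient mechanism on the triangle is strategy-proof, even with lotteries.
\end{proposition}

This extends Proposition 3 of \citet{BO} to lotteries, and parallels the three-person impossibility of \citet{DMT}. One more common friend for each observed pair removes the obstacle.

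\begin{theorem}\label{th:two}
Suppose that every observed pair has at least two common friends. Then there is an efficient strategy-proof mechanism that randomizes only at inconsistent profiles.
\end{theorem}

The mechanism starts by giving each individual probability $1/n$ of each rank. It then examines every pair $\{i,j\}$. If the reports of the other $n-2$ individuals are compatible with a consistent profile, they determine the ranks that $i$ and $j$ deserve. In that case $i$ hands $j$ probability $1/n$ of the rank that $j$ deserves, and $j$ does the same for $i$. Neither has any influence on this exchange. At a consistent profile all exchanges take place and everyone collects the whole of his own rank. The point to check is that, at an inconsistent profile, no one is asked to hand over the same rank twice. This is a consequence of Lemma \ref{le:hybrid}.

\subsection{Deterministic mechanisms}

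\begin{theorem}\label{th:det}
Suppose that every observed pair has at least eight observers; that is, every link has at least six common friends and every indirect pair has at least eight. Then there is a deterministic mechanism that is efficient and strategy-proof.
\end{theorem}

The required number of common friends does not grow with the size of the community. As in the monotone mechanism of \citet{CFK}, each individual has a default rank that he leaves through exchanges. We use the classical fact that every permutation is a product of two involutions, so that two rounds of disjoint exchanges lead from the default ranking to $\pi(\X)$.

A second-round exchange is carried out if everyone except its two participants reports according to $\X$. A first-round exchange is carried out under a more lenient test, which also disregards the second-round partners of its participants. As a result, an individual cannot affect the rank that his partner brings to the second round. Each test disregards at most four reports, and eight observers ensure that tests for different profiles $\X$ never involve the same individual.

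We do not claim that eight is the best constant. The impossibility for $n=4$ reported by \citet{CFK} shows that four observers are not enough.

%=============================================================
\section{Robustness and extensions}

\subsection{Designed and random networks}

A planner who designs a review system can satisfy these conditions with equal and moderate workloads. Arrange $n=m^2$ individuals in a square and link those who share a row or a column. This is the rook graph mentioned by \citet{BO}. For $m\geq4$ it satisfies the hypothesis of Theorem \ref{th:two}. Now put four individuals in each cell, with $m\geq2$, and again link those who share a row or a column. Linked pairs have at least $4m-2\geq6$ common friends and all other pairs have eight. Theorem \ref{th:det} then recovers the true ranking of all $n=4m^2$ individuals, although each has only $8m-5<4\sqrt n$ friends. This workload is optimal up to a constant factor, since a completely informative network with maximum degree $d$ has $n\leq d^2+1$.

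Suppose instead that links form independently with probability $p=\sqrt{c\ln n/n}$, where $c>0$ is fixed. If $c<2$, then with probability tending to one some pair is unobserved \citep{Bol}, and the network is not completely informative. On the other hand, for large $n$ a given pair has fewer than eight common friends with probability at most $8(np^2)^7(1-p^2)^{n-9}=n^{-c+o(1)}$. If $c>2$, the hypothesis of Theorem \ref{th:det} therefore holds with probability tending to one. To first order, the density that makes a random network completely informative already permits deterministic dominant-strategy ranking.

\subsection{Unsupported links}

Most of the village networks examined by \citet{BO} contain an unsupported link. For ex post incentives, the resulting loss can be confined to one individual.

\begin{proposition}\label{pr:any}
Let $g$ be any connected network and $z$ any individual. There is a deterministic ex post incentive compatible mechanism that, at every consistent $\X$, ranks $z$ last and ranks $i$ above $j$ whenever $i\succ_{\X}j$ and $i,j\neq z$.
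\end{proposition}

Two individuals who contradict each other cannot both be ranked last. Once the last rank is normally held by $z$, sending them to the last two ranks is a sufficient deterrent.

%=============================================================
\section{Conclusion}

The networks that permit efficient ranking under ex post incentives also permit it in dominant strategies, provided that the planner may use lotteries and individuals maximize expected rank. Two common friends for each observed pair make the assumption on risk unnecessary, and eight observers make lotteries unnecessary. The last two conditions are sufficient, and we have not characterized the networks on which their conclusions hold. In particular, we leave open whether support alone permits an efficient, deterministic and strategy-proof mechanism in all sufficiently large communities.

%=============================================================
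%=============================================================
\clearpage
\appendix
\section{Proofs}

For a profile $\T$, let $K(\T)$ be the set of individuals $k$ such that $\T$ agrees outside $\{k\}$ with some consistent profile.

\bigskip
\noindent\textbf{Proof of Lemma \ref{le:routes}}

\smallskip
\noindent(a) Since $H$ is acyclic, the first route ending at $i$ does not contain $j$. Appending $j$ gives a route that precedes it, so $j$ is above $i$.

\smallskip
\noindent(b) Call a friend $i$ of $k$ \emph{upper} if $k\to i$ and \emph{lower} if $i\to k$. Call an arc a \emph{$k$-arc} if it joins a free pair of friends of $k$. By the definition of a free pair, the two ends of a $k$-arc are both upper or both lower. Deleting the $k$-arcs from $H$ or from $H'$ leaves the same acyclic graph $H^0$.

Let $U$ be the set of individuals that can be reached from $k$ in $H^0$ along at least one arc. It contains all upper friends. By acyclicity it contains neither $k$ nor any lower friend. Every arc of $H'$ that starts in $U\cup\{k\}$ ends in $U$. This is immediate for arcs of $H^0$, and a $k$-arc that starts in $U$ joins two upper friends. Hence a route of $H'$ that ends outside $U$ avoids $U$ altogether, and can contain $k$ only as its last element.

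\begin{claim}\label{cl:short}
If a route $W$ of $H'$ ends outside $U$ and uses a $k$-arc, then some route of $H'$ ending at $k$ precedes $W$.
\end{claim}

\noindent\emph{Proof.} Let $i\to j$ be a $k$-arc of $W$. As $i\notin U$, he is a lower friend, so $i\to k$. The initial segment of $W$ up to $i$ does not contain $k$, and appending $k$ to it gives a route. This route precedes $W$ because $k$ is a friend of $i$ and $j$ is not. This proves the claim.

\medskip
Let $P$ be the first route of $H'$ ending at $k$. By Claim \ref{cl:short} it uses no $k$-arc, so it is also the first route of $H^0$ ending at $k$. We show that
\begin{equation}\label{eq:above}
A_k(R(H'))=U\cup\{m:\text{some route of $H^0$ ending at $m$ precedes $P$}\}.
\end{equation}
The second set on the right is contained in $A_k(R(H'))$ by the definition of $R$. If $m\in U$, follow $P$ by a path of $H^0$ from $k$ to $m$. The result is a route, because $H^0$ is acyclic, and it precedes $P$. So $m$ is above $k$.

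Conversely, let $m\notin U$ be above $k$, and let $W$ be a route of $H'$ that ends at $m$ and precedes $P$. If $W$ used a $k$-arc, Claim \ref{cl:short} would give a route ending at $k$ that precedes $W$ and hence $P$, a contradiction. So $W$ is a route of $H^0$.

The right side of \eqref{eq:above} depends only on $H^0$ and $k$. The same formula holds with $H$ in place of $H'$, which proves (b). \qed

\bigskip
\noindent\textbf{Proof of Lemma \ref{le:hybrid}}

\smallskip
The acyclic graphs $H(\X)$ and $H(\Y)$ orient the links in the same way and so have the same free pairs. Let $H'$ follow $H(\Y)$ on the free pairs of friends of $k$, and $H(\X)$ everywhere else. Then $H'$ differs from $H(\X)$ only on free pairs of friends of $k$. A pair on which $H'$ differs from $H(\Y)$ is ordered differently by $\X$ and $\Y$ and does not have $k$ as a common friend, so it is a free pair of friends of $m$. By two applications of Lemma \ref{le:routes}(b), the ranking $\sigma=R(H')$ has both required properties. \qed

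\bigskip
\noindent\textbf{Proof of Theorem \ref{th:main}}

\smallskip
\noindent\emph{Sufficiency for (ii).} Suppose that every link is supported. We have seen that $\pi(\X)$ extends $\succ_{\X}$, so $\pi$ is efficient. Let $\T$ agree with a consistent $\X$ outside $\{k\}$. Each link is oriented by a majority of three distinct observers, at least two of whom report as in $\X$. Hence $H(\T)$ and $H(\X)$ orient the links in the same way. They can differ on a free pair only if $k$ is its lowest-indexed common friend. Lemma \ref{le:routes}(b) gives $A_k(\pi(\T))=A_k(\pi(\X))$.

\medskip
\noindent\emph{Sufficiency for (iii).} Fix any profile $\T$.

\begin{claim}\label{cl:match}
Let $k\neq m$. If the consistent profiles $\X$ and $\Y$ both agree with $\T$ outside $\{k,m\}$, then $\pi(\X)$ and $\pi(\Y)$ order $k$ and $m$ in the same way.
\end{claim}

\noindent\emph{Proof.} An observed pair that $\X$ and $\Y$ order differently has all its observers in $\{k,m\}$. A link has at least three observers, so the pair is indirect and has $k$ or $m$ as a common friend. Let $\sigma$ be given by Lemma \ref{le:hybrid}. Since $A_k(\sigma)=A_k(\pi(\X))$, the rankings $\sigma$ and $\pi(\X)$ order $k$ and $m$ in the same way. Since $A_m(\sigma)=A_m(\pi(\Y))$, so do $\sigma$ and $\pi(\Y)$. This proves the claim.

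\medskip
If some consistent $\X$ agrees with $\T$ outside $\{k,m\}$, the winner of the match between $k$ and $m$ is the one ranked higher by $\pi(\X)$. Otherwise it is the one with the larger index. By Claim \ref{cl:match} the winner is well defined, and he depends on neither $T^k$ nor $T^m$. Let $s_k(\T)$ be one plus the number of matches won by $k$. This score does not depend on $T^k$.

Write $\tau=\pi(\T)$, $K=K(\T)$ and $L=N\setminus K$.

\begin{claim}\label{cl:lottery}
There is a lottery over rankings in which every $i\in N$ has expected rank $s_i(\T)$ and every $k\in K$ has rank $\tau_k$ with probability one.
\end{claim}

\noindent\emph{Proof.} Let $k\in K$, and let the consistent profile $\X$ agree with $\T$ outside $\{k\}$. All matches of $k$ are decided by $\pi(\X)$, and $A_k(\pi(\X))=A_k(\tau)$ by (ii). So $k$ loses exactly against the members of $A_k(\tau)$, and $s_k(\T)=\tau_k$.

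If $L$ is empty we are done. Otherwise we must distribute the ranks $(\tau_i)_{i\in L}$ among the members of $L$. We use the theorem of \citet{Rad}: a real vector $x$ is a convex combination of the rearrangements of a vector $y$ of the same length if and only if $x$ and $y$ have the same sum and, for each $b$, any $b$ coordinates of $x$ sum to at least the $b$ smallest coordinates of $y$. The count that follows is a variant of the one used by \citet{Lan} for tournament scores.

Let $B\subseteq L$ have $b$ members, and let $B^*$ consist of the $b$ members of $L$ who are lowest in $\tau$. The matches inside $B$ produce $\binom b2$ wins. Discarding wins against $L\setminus B$, we obtain
\begin{align*}
\sum_{i\in B}s_i(\T)&\geq b+\binom b2+\sum_{k\in K}|B\cap A_k(\tau)|\\
&\geq b+\binom b2+\sum_{k\in K}|B^*\cap A_k(\tau)|=\sum_{i\in B^*}\tau_i.
\end{align*}
The second inequality holds because $L\cap A_k(\tau)$ is a top segment of $L$ in the order $\tau$. For $B=L$ both inequalities are equalities. By Rado's theorem, $(s_i(\T))_{i\in L}$ is a convex combination of rearrangements of $(\tau_i)_{i\in L}$. Each rearrangement, completed by $(\tau_k)_{k\in K}$, is a ranking. This proves the claim.

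\medskip
Let the mechanism choose such a lottery at every $\T$. It is strategy-proof in expected rank because $s_k(\T)$ does not depend on $T^k$. If $\T=(\hat T^k,X^{-k})$ with $\X$ consistent, then $k\in K(\T)$, so $k$ receives $\pi_k(\T)=\pi_k(\X)$ with probability one. In particular the mechanism selects $\pi(\X)$ at $\X$ and is efficient. This proves (iii) and the final assertions of the theorem.

\medskip
\noindent\emph{Necessity.} We follow the argument of \citet{BO}, which extends to lotteries. Suppose that the link $\{i,j\}$ is unsupported. Give $i$ and $j$ the two lowest characteristics, and let the other characteristics increase with the distance to $\{i,j\}$. Let $\X$ be the resulting profile when $\theta_i<\theta_j$, and $\Y$ the profile obtained by exchanging these two characteristics.

Every other individual has a descending path of links to $i$ or $j$. Efficiency therefore requires $i$ to be last with probability one at $\X$, and $j$ to be last with probability one at $\Y$. The two profiles agree outside $\{i,j\}$, so $(Y^i,X^{-i})=(X^j,Y^{-j})$. Under a mechanism as in (ii) or (iii), both $i$ and $j$ have expected rank at most $1$ at this profile. Both are then last with probability one, a contradiction. \qed

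\bigskip
\noindent\textbf{Proof of Proposition \ref{pr:triangle}}

\smallskip
Normalize $u(1)=0$, $u(2)=a$ and $u(3)=1$, and let $x_i(\T)$ be the expected utility of $i$. Any report of $i$ may be his true type, so dominance implies that $x_i$ does not depend on $T^i$. Moreover $x_1+x_2+x_3=1+a$.

Fixing $T^1$ in this identity shows that $x_1=f_3(T^3)-f_2(T^2)$ for some functions $f_2$ and $f_3$. Then $x_2+f_3(T^3)=1+a-x_3+f_2(T^2)$. The left side does not depend on $T^2$ and the right side does not depend on $T^3$, so both equal a function $f_1(T^1)$. Thus
\[x_1=f_3-f_2,\qquad x_2=f_1-f_3,\qquad x_3=1+a+f_2-f_1.\]
Let $\omega_i=\max f_i-\min f_i$. Each $x_i$ takes values in $[0,1]$ and, by efficiency, attains both $0$ and $1$. As reports vary independently, $\omega_i+\omega_j=1$ for all $i\neq j$, so every $\omega_i$ equals $1/2$.

Consider the consistent profile with $\theta_3>\theta_1>\theta_2$. There $x_3=1$, so $f_2$ is at its maximum, and $x_2=0$, so $f_3$ is at its maximum. Hence
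\[a=x_1=(\max f_3-\min f_2)-\omega_2=1-\tfrac12=\tfrac12.\]
A strategy-proof mechanism would make truth-telling dominant for every $a\in(0,1)$, so it cannot be efficient. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{th:two}}

\smallskip
Fix $\T$. Let $J_i$ be the set of $j\neq i$ such that some consistent $\X$ agrees with $\T$ outside $\{i,j\}$. Note that $j\in J_i$ if and only if $i\in J_j$. For $j\in J_i$ and such an $\X$, put $r_{ij}=\pi_i(\X)$.

This number does not depend on the choice of $\X$. If $\Y$ is another choice, any observed pair that the two order differently has all its observers in $\{i,j\}$. It is therefore an indirect pair whose common friends are exactly $i$ and $j$, and Lemma \ref{le:routes}(b) gives $\pi_i(\X)=\pi_i(\Y)$. Consequently $J_i$, $r_{ij}$ and $r_{ji}$ do not depend on $T^i$.

\begin{claim}\label{cl:distinct}
For each $i$, the numbers $r_{ji}$, $j\in J_i$, are distinct.
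\end{claim}

\noindent\emph{Proof.} Let $j\neq l$ belong to $J_i$. Let the consistent profiles $\X$ and $\Y$ agree with $\T$ outside $\{i,j\}$ and $\{i,l\}$ respectively. They agree with each other outside $\{i,j,l\}$. Every link has at least four observers, so they order all links in the same way. An indirect pair that they order differently has at least two common friends in $\{i,j,l\}$, one of whom is $j$ or $l$. Lemma \ref{le:hybrid} gives a ranking $\sigma$ with $\sigma_j=\pi_j(\X)=r_{ji}$ and $\sigma_l=\pi_l(\Y)=r_{li}$. Hence $r_{ji}\neq r_{li}$, which proves the claim.

\medskip
For an individual $i$ and a rank $c$, define
\[M_{ic}(\T)=\frac1n\Bigl(1+\sum_{j\in J_i}\bigl(\mathbf 1[r_{ij}=c]-\mathbf 1[r_{ji}=c]\bigr)\Bigr).\]
By Claim \ref{cl:distinct} at most one of the subtracted indicators is nonzero, so $M_{ic}\geq0$. Each row sums to one, because each difference of indicators sums to zero over $c$. Each column sums to one, because the terms for $(i,j)$ and $(j,i)$ cancel. By the theorem of \citet{Bir}, a nonnegative matrix whose rows and columns sum to one is a convex combination of permutation matrices. So there is a lottery over rankings that gives $i$ rank $c$ with probability $M_{ic}(\T)$. Let the mechanism choose it.

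Row $i$ does not depend on $T^i$, so the mechanism is strategy-proof. At a consistent $\X$ we have $J_i=N\setminus\{i\}$, $r_{ij}=\pi_i(\X)$ and $r_{ji}=\pi_j(\X)$. For $c=\pi_i(\X)$ this gives $M_{ic}=(1+(n-1))/n=1$. The mechanism selects $\pi(\X)$ with probability one and is efficient. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{th:det}}

\smallskip
Two distinct consistent profiles order some observed pair differently, so they differ in at least eight reports.

For each consistent $\X$, regard $\pi(\X)$ as a permutation of $\{1,\dots,n\}$. Fix a factorization $\pi(\X)=\alpha_{\X}\circ\beta_{\X}$ into permutations that are their own inverses. One exists: label each cycle by the integers modulo its length so that the permutation is $t\mapsto t+1$, and take $\beta_{\X}(t)=-t$ and $\alpha_{\X}(t)=1-t$. Define
\[S_{\X}(i)=\{i,\ \alpha_{\X}(i),\ \beta_{\X}(i),\ \beta_{\X}(\alpha_{\X}(i))\},\]
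and note that $S_{\X}(\alpha_{\X}(i))=S_{\X}(i)$.

Fix $\T$. Say that a consistent $\X$ \emph{fits} $i$ if it agrees with $\T$ outside $S_{\X}(i)$. Say that it \emph{closely fits} $i$ if it agrees with $\T$ outside $\{i,\beta_{\X}(i)\}$. A close fit is a fit, and neither property depends on $T^i$. At most one consistent profile fits $i$. Indeed, if $\X$ and $\Y$ both do, they agree outside $S_{\X}(i)\cup S_{\Y}(i)$. This set has at most seven members, as both parts contain $i$, so $\X=\Y$.

We may therefore define
\[
a(i)=\begin{cases}\alpha_{\X}(i)&\text{if $\X$ fits $i$,}\\ i&\text{if none does,}\end{cases}
\qquad
b(i)=\begin{cases}\beta_{\X}(i)&\text{if $\X$ closely fits $i$,}\\ i&\text{if none does.}\end{cases}
\]
If $\X$ fits $i$, it fits $\alpha_{\X}(i)$. If it closely fits $i$, it closely fits $\beta_{\X}(i)$. Hence $a$ and $b$ are their own inverses, and $\rho(\T)=a\circ b$ is a ranking. Moreover,
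\[
\rho_i(\T)=\begin{cases}
\pi_i(\X)&\text{if $\X$ closely fits $i$,}\\
\alpha_{\X}(i)&\text{if $\X$ fits $i$, but not closely,}\\
i&\text{if no consistent profile fits $i$.}
\end{cases}
\]
In the first case $b(i)=\beta_{\X}(i)$ and $\X$ fits $\beta_{\X}(i)$, so $a(b(i))=\alpha_{\X}(\beta_{\X}(i))=\pi_i(\X)$. In the other two cases no profile closely fits $i$, so $b(i)=i$ and $\rho_i(\T)=a(i)$.

The formula shows that $\rho_i(\T)$ does not depend on $T^i$, so the mechanism is strategy-proof. When $\T=\X$ is consistent, $\X$ closely fits everyone. Then $\rho(\X)=\pi(\X)$, and the mechanism is efficient. \qed

\bigskip
\noindent\textbf{Proof of Proposition \ref{pr:any}}

\smallskip
Suppose first that, for every link, all its observers report the same comparison in $\T$. Orient the links accordingly, and orient each free pair as its lowest-indexed common friend reports. Apply $R$ to this comparison graph and move $z$ to the bottom, keeping the order of the others. At a consistent $\X$ the result is $\pi(\X)$ with $z$ moved to the bottom, which has the required properties.

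Suppose instead that two observers of some link disagree. Then $K(\T)$ is contained in this pair of observers. Give the members of $K(\T)$ the lowest ranks, with $z$ last if he is one of them, and settle the remaining choices by index.

Let $k$ deviate from a consistent $\X$ to a profile $\T$. In the first case the links are oriented as in $\X$, since each has an observer other than $k$. By Lemma \ref{le:routes}(b), the set of individuals above $k$ before $z$ is moved is unchanged, and hence so is his final rank. In the second case $k\in K(\T)$. If $k=z$, he stays last. If $k\neq z$, he receives rank at most $2$, whereas his rank at $\X$ is at least $2$. No deviation is profitable. \qed

\end{document}
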